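# A LEMMA ON SHORT LATTICE VECTORS AND THE INTRACTABILITY OF PROJECTION PURSUIT REGRESSION AND NEURAL NETWORK TRAINING FOR A KNOWN TARGET

Claude

*Autonomous unpublished manuscript*

A function with integrable Fourier transform can be approximated by $n$ ridge functions with error $O(1/\sqrt n)$, in every dimension $d$ and under every design measure. We show that, if the learning with errors problem is subexponentially hard, such approximations cannot be computed in $\exp(d^c)$ steps. This is so even when the design measure is given explicitly and the function can be evaluated exactly at every point. The bound applies to all methods of prediction, and to targets that a single ridge function fits almost perfectly.

*Key words and phrases.* Projection pursuit, neural network, Fourier norm, membership query, lattice.

## 1. Introduction.

We ask whether the dimension-free approximations of Jones [8] and Barron [3] can be computed. For $f$ on $R^d$ write

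$$\|f\|_*=(2\pi)^{-d}\int|\hat f(\omega)|\,d\omega,\qquad C_f=(2\pi)^{-d}\int|\omega|_1\,|\hat f(\omega)|\,d\omega .$$

EXAMPLE. Let $P$ be an absolutely continuous probability measure and let $\|\ \|_P$ be the norm of $L_2(P)$. Relaxed projection pursuit regression (PPR) passes from $f_n$ to the best convex combination of $f_n$ and one new ridge function. It is proved in [8] that

$$\|f_n-\bar f\|_P\le\frac{\|\bar f\|_*+\|\bar f\|_P}{\sqrt n}. \tag{1}$$

For $P$ on a fixed cube, networks with $n$ sigmoidal neurons achieve error $O(C_{\bar f}/\sqrt n)$ [3]. Each stage, however, calls for a global search over directions in $R^d$. The setting of [8] is the most favorable one for this search, since $\bar f$ is known there and need not be inferred from a sample.

The usual intractability results withhold this knowledge. They concern fitting a given data set [9] or learning from random examples [10, 17]. Evaluating $\bar f$ at chosen points changes the problem greatly. The analogue of (1) for the uniform measure on $\{0,1\}^d$ can then be realized in polynomial time [11]. There are also efficient query algorithms for networks with one hidden layer [5, 13], and large savings for multi-index models [6].

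The known lower bounds that allow evaluations need other kinds of target: Boolean formulas [2], arbitrary labels [7] or several hidden layers [4]. To our knowledge none covers the functions of (1).

We prove that no efficient algorithm realizes (1) for general $P$, under a standard hardness assumption. Our targets are smooth, have $\|\bar f\|_*\le1+o(1)$ and $C_{\bar f}=O(d)$, and agree with one sinusoid up to $o(1)$ on the support of $P$. The algorithm is given $P$ and may evaluate $\bar f$ and its derivatives anywhere, to any precision. It still cannot improve appreciably on the constant $0$ in $\exp(d^c)$ steps.

The difficulty is that a bound on $\|\bar f\|_*$ constrains $\bar f$ everywhere. Angluin and Kharitonov [2] make evaluations useless by letting the target vanish at all points that lack a certificate. Our targets cannot be cut off in this way. If $\|\bar f\|_*$ is near $1$ and $\bar f$ is near $\pm1$ at $x_1,x_2,x_3$, then $\bar f(x_1+x_2-x_3)$ must be near the product of the three signs. We therefore arrange that forced values of this kind are the only ones an algorithm can find.

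Several ingredients are borrowed. Certificates are used as in [2], with the hash trees of [14] and the hash function of [1]. The signs are hidden by Regev's encryption [16], as in [10]. The device behind Lemma 1 (shifted power sums of a table, Hankel reconstruction and a valuation argument) comes from the recent proof that the closest vector problem is hard to approximate within a polynomial factor [15]. We need a homogeneous form that accounts for every short vector, and we prove it in full.

## 2. Preliminaries.

The measures $P$ below are uniform on finitely many congruent cubes, and are described by the side length and the list of centers.

DEFINITION. A *procedure* is a randomized algorithm, with random access to the description of $P$, that works in two phases. In the first it evaluates $\bar f$, or any partial derivative, at adaptively chosen rational points, reading as many digits as it wishes. In the second it receives $X\sim P$ and, with no further evaluations, returns a number $g(X)$. Its *cost* is the total number of steps, and its *risk* is $E(g(X)-\bar f(X))^2$.

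This covers any method that produces a ridge expansion or a network of any depth. All algorithms may use advice depending on the dimension.

Our assumption is the subexponential form of the learning with errors (LWE) hypothesis of [16]. Let $q=q(\lambda)$ be a power of $2$ and let $s$ be uniform in $Z_q^\lambda$. A *genuine* sample is a pair $(a,\ a^ts+\epsilon \bmod q)$. Here $a$ is uniform in $Z_q^\lambda$, and $\epsilon$ is a discrete Gaussian of standard deviation $\sqrt\lambda$ conditioned on $|\epsilon|\le\lambda$. The same $s$ is used in all samples. A *uniform* sample is uniform in $Z_q^{\lambda+1}$.

ASSUMPTION (LWE). For each polynomially bounded $q$ there is $0<\gamma<1$ such that every test running in $2^{\lambda^\gamma}$ steps accepts genuine samples and uniform samples with probabilities differing by $o(1)$.

We shall build the target on $Z^d$ and then interpolate. For a function $F$ on $Z^d$, let $\|F\|_*$ be the total variation of the measure on the torus whose Fourier transform is $F$. This norm is submultiplicative and dominates $\sup|F|$. It equals $F(0)$ when $F$ is positive definite. In particular it equals $1$ for the indicator of a subgroup, for $\exp(-|y|^2/\rho)$ and for $\prod_i(1-|y_i|/\rho)_+$.

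Fix a smooth even function $\varphi_1$ supported in $(-1/2,1/2)$, with $\varphi_1(0)=1$ and $\hat\varphi_1\ge0$. A normalized autocorrelation of a bump will do. Put $\varphi(x)=\prod_i\varphi_1(x_i)$. For finitely supported $F$, the function $f(x)=\sum_yF(y)\varphi(x-y)$ satisfies

$$\|f\|_*=\|F\|_*,\qquad (2\pi)^{-d}\int\omega_i^2|\hat f(\omega)|\,d\omega\le C\|F\|_*\quad(1\le i\le d), \tag{2}$$

with $C$ absolute. Indeed, $\hat f=\hat F\hat\varphi$ with $\hat F$ periodic. Poisson summation gives $\sum_j\hat\varphi_1(\omega+2\pi j)=1$, and $\sum_j(\omega+2\pi j)^2\hat\varphi_1(\omega+2\pi j)$ is bounded. It follows from (2) that $C_f=O(d)\|F\|_*$.

## 3. Intractability results.

LEMMA 1. *Let $S=\{z\in\{0,1\}^m:Az=e\}$, where $A$ and $e$ are integral, and let $r$ be a positive integer. There are integers $d_0$ and $W$ bounded by a fixed polynomial in $m$ and $r$, a subgroup $\mathscr L$ of $Z^{d_0}$, and a map $\mathscr E:S\to\mathscr L\cap\{0,1\}^{d_0}$ with the following properties. Write $\pi y$ for the first $m$ coordinates of $y$.*

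(a) *For $z\in S$, $\pi\mathscr E(z)=z$ and $|\mathscr E(z)|^2\le W$.*

(b) *If $y\in\mathscr L$ and $|y|^2\le rW$, then*

$$\pi y=\sum_jc_jz_j,\qquad z_j\in S,\quad c_j\in Z\setminus\{0\},\quad\sum_j|c_j|\le4mr. \tag{3}$$

*Membership in $\mathscr L$, the map $\mathscr E$ and a decomposition* (3) *are computable in time polynomial in $r$ and the size of $(A,e)$.*

Note that the indicator of $\mathscr L$, multiplied by a Gaussian, has norm $1$. By the lemma this product can be made nearly $1$ at the points $\mathscr E(z)$ and exponentially small wherever (3) fails.

PROOF OF LEMMA 1. Put $K=4mr$, $D=mK^2$ and $J=D+2K$. Choose a prime $p$ between $10m^2K^3$ and $20m^2K^3$, and set $W=mp$ and $U=\mathbb F_p\setminus\{1,\dots,m\}$.

A *table* is an integer-valued function on $U\times\mathbb F_p$. A vector $y$ consists of $u=\pi y\in Z^m$ and $2m$ tables $y^{ib}$, where $1\le i\le m$ and $b\in\{0,1\}$. Thus $d_0=m+2mp(p-m)$. Define $\mathscr L$ by three conditions.

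(L1) The sum $y^{i0}+y^{i1}$ is the same table $y^*$ for all $i$, and $A\,(y^{i1}(t,w))_{i\le m}=y^*(t,w)\,e$ for all $t,w$.

(L2) $u_i=\sum_wy^{i1}(t,w)$ for all $i$ and $t$.

(L3) For all $i,b$ and $0\le j\le J$, there is a polynomial $\nu_j^{ib}$ over $\mathbb F_p$ of degree at most $mj$ such that

$$\nu_j^{ib}(t)=\sum_wy^{ib}(t,w)\Big(\frac{w-b}{t-i}\Big)^j\quad\text{in }\mathbb F_p,\qquad t\in U. \tag{4}$$

These are polynomially many homogeneous linear equations and congruences.

For $z\in S$, let $Q$ be the polynomial of degree less than $m$ with $Q(i)=z_i$ for all $i$. Define $\mathscr E(z)$ by taking $u=z$, letting $y^{iz_i}$ be the indicator of $w=Q(t)$, and setting the remaining tables to zero. Conditions (L1) and (L2) are clear. Condition (L3) holds because $(Q(t)-z_i)/(t-i)$ is a polynomial of degree less than $m$. This proves (a).

Now let $y\in\mathscr L$ with $|y|^2\le rW$. Since $y$ is integral, $|y|_1\le rmp$. Call $t\in U$ *light* if $\sum_{i,b,w}|y^{ib}(t,w)|\le K$. At most $p/4$ points of $U$ are not light, so at least $p/2\ge5m^2K^3$ are light. At a light $t$, a nonzero entry is also nonzero modulo $p$.

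Say that $t$ has a *conflict at $i$* if $y^{i0}(t,w)$ and $y^{i1}(t,w)$ are both nonzero for some $w$. We claim that at most $4KD$ light points have a conflict at a given $i$.

Fix $i$ and $b$, and write $\nu_j=\nu_j^{ib}$. The *nodes* at $t$ are the distinct elements $(w-b)/(t-i)$ for which $y^{ib}(t,w)\ne0$. Let $h\le K$ be the largest number of nodes at a light point. If $h=0$ the claim is trivial, so suppose $h\ge1$.

Let $H_j=(\nu_{k+l+j})_{0\le k,l<h}$ and $\Delta=\det H_0$. At a light point with $h$ nodes, (4) expresses $\Delta(t)$ as the product of the $h$ nonzero entries and a squared Vandermonde determinant. Hence $\Delta$ is not the zero polynomial. Define

$$R(t,v)=\det\begin{pmatrix}\nu_0&\nu_1&\cdots&\nu_h\\ \vdots&\vdots&&\vdots\\ \nu_{h-1}&\nu_h&\cdots&\nu_{2h-1}\\ 1&v&\cdots&v^h\end{pmatrix}=\sum_{l=0}^hR_l(t)v^l .$$

Then $R_h=\Delta$ and $\deg R_l\le mh^2\le D$.

If $t$ is light and $v$ is a node at $t$, all $h+1$ rows lie in the span of the vectors $(1,v',\dots,v'^h)$, where $v'$ runs over the at most $h$ nodes. So $R(t,v)=0$. By (4), it follows that

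$$\sum_{l=0}^hR_l\,\nu_{l+j}=0,\qquad0\le j\le J-h, \tag{5}$$

at every light point. The left side has degree at most $D+mJ<5m^2K^3$, so (5) is an identity of polynomials.

Let $\Gamma$ be the companion matrix of $R/\Delta$ over $\mathbb F_p(t)$. By (5), $H_{j+1}=H_j\Gamma$ for $0\le j\le D$. Therefore

$$\Delta\,\Gamma^{D+1}=\operatorname{adj}(H_0)\,H_{D+1},$$

and this matrix has polynomial entries. Consequently $\Delta\alpha^{D+1}$ is integral over $\mathbb F_p[t]$ for every root $\alpha$ of $R$ in an algebraic closure of $\mathbb F_p(t)$.

Extend the order of vanishing at $t=i$ to a valuation $\operatorname{ord}$ on that closure, using the same extension for $b=0$ and $b=1$. Integral elements have nonnegative order, so

$$\operatorname{ord}\alpha\ge-\frac{\operatorname{ord}\Delta}{D+1}>-1. \tag{6}$$

Return to the variable $w$ by putting

$$V_b(t,w)=\sum_lR_l(t)(t-i)^{h-l}(w-b)^l .$$

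This polynomial has degree at most $K$ in $w$ and at most $2D$ in $t$. It vanishes whenever $t$ is light and $y^{ib}(t,w)\neq0$. Its roots in the algebraic closure are $w=b+(t-i)\alpha$, and (6) shows that they satisfy $\operatorname{ord}(w-b)>0$.

A common root of $V_0$ and $V_1$ would give $\operatorname{ord}1>0$. Their resultant with respect to $w$ is thus a nonzero polynomial in $t$, of degree at most $4KD$. It vanishes at every light point with a conflict at $i$. This proves the claim.

Since $4KDm=4m^2K^3<5m^2K^3$, some light $t$ has no conflict at any $i$. It can be found by inspection. For this $t$ put $c_w=y^*(t,w)$. For each $i$ and $w$, the entries $y^{i0}(t,w)$ and $y^{i1}(t,w)$ sum to $c_w$, and at most one is nonzero. Hence

$$(y^{i1}(t,w))_{i\le m}=c_wz_w\quad\text{for some }z_w\in\{0,1\}^m .$$

When $c_w\ne0$, (L1) gives $z_w\in S$. Finally (L2) gives $u=\sum_wc_wz_w$, and $\sum_w|c_w|\le K$ because $t$ is light. □

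An algorithm with exact evaluations could still exploit exponentially small values. The next lemma conceals them at negligible expense in norm.

LEMMA 2. *Let $d$ and $\rho$ be polynomially bounded in $\lambda$, and put $\tau=2^{-5\lambda}$. For large $\lambda$ there is a real Gaussian field $\xi$ on $Z^d$ with $E\|\xi\|_*\le2^{1-\lambda}$ and the following property. Let $F$ be any real function, and let an algorithm adaptively read $F+\xi$ at no more than $2^\lambda$ distinct integer points of $(-\rho,\rho)^d$. Replacing the values of $\xi$ by independent $N(0,\tau^2)$ variables changes the law of what it reads by $O(2^{-\lambda})$ in total variation.*

PROOF. Put $M=2^{8\lambda}$, $\eta=2^{-3\lambda}$ and $T=2^\lambda$. Hoeffding's inequality for uniformly distributed frequencies, with a union bound, gives $\theta_1,\dots,\theta_M$ such that $|M^{-1}\sum_j\cos\theta_j^tv|\le\eta$ for all nonzero integer $v\in(-2\rho,2\rho)^d$. With independent standard normal $g_j,g_j'$, let

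$$\xi(y)=\tau M^{-1/2}\sum_j\big(g_j\cos\theta_j^ty+g_j'\sin\theta_j^ty\big).$$

Then $E\|\xi\|_*\le\tau\sqrt{2M}\le2^{1-\lambda}$. Each value has variance $\tau^2$, and values at distinct points of the cube have correlation at most $\eta$ in modulus.

The correlation matrix of at most $T$ such points has eigenvalues at least $1-\eta T\ge1/2$. Given the vector $\xi'$ of earlier values, the next value is therefore normal, with mean at most $2\eta\sqrt T|\xi'|$ in modulus and variance between $\tau^2(1-2\eta^2T)$ and $\tau^2$. The relative entropy of $N(0,\tau^2)$ with respect to this law is $O(\eta^2T(1+|\xi'|^2/\tau^2))$.

Under independent noise $E|\xi'|^2\le T\tau^2$. By the chain rule the total relative entropy is $O(\eta^2T^3)=O(2^{-3\lambda})$, and Pinsker's inequality completes the proof. □

We can now prove the main result.

THEOREM. *Assume* (LWE). *There is $c>0$ such that the following holds for every sequence $N=N(d)\le\exp(d^c)$ of powers of $2$. For each large $d$ there is a random pair $(P,\bar f)$, with $P$ uniform on $N$ disjoint congruent cubes in $[-1,2]^d$ and $\bar f$ real, smooth and compactly supported, such that:*

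(i) *$\|\bar f\|_*\le1+o(1)$ and $C_{\bar f}=O(d)$.*

(ii) *Uniformly on the support of $P$, $|\bar f(x)|=1+o(1)$ and $\bar f(x)=\cos\omega^tx+o(1)$ for some $\omega\in[-\pi,\pi]^d$.*

(iii) *Every procedure of cost at most $\exp(d^c)$ that makes at most $N/d$ evaluations has average risk at least $1-o(1)$.*

PROOF. The parameters $\lambda$, $q$ and $c$ are fixed below. They will satisfy $\log_2q\le\lambda$ and $\log_2N\le\lambda$.

*Records and certificates.* Take $N$ genuine samples $(a_i,b_i)$ with secret $s$, and independent fair bits $\beta_i$. The $i$th *record* is $(a_i,\ b_i+\beta_iq/2 \bmod q)$, written in binary.

Let $L=\lambda\log_2q$. Choose a *key* of $2L$ independent uniform vectors $a_j'\in Z_q^\lambda$, and let $\Phi(x)=\sum_jx_ja_j'\bmod q$. This maps $2L$ bits to $L$ bits. A *collision* is a pair $x\ne x'$ with $\Phi(x)=\Phi(x')$.

Form a binary tree whose $i$th leaf holds $\Phi$ of the $i$th record, padded with zeros, and whose other vertices hold $\Phi$ of their two children. A *certificate* consists of an index $i$, a proposed record, and proposed values for the siblings along the path from leaf $i$ to the root. It is *accepted* if recomputing the path gives the true root. Each record has an honest accepted certificate. An accepted certificate with a false record yields a collision, by comparing the two computations downward from the root.

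Acceptance is decided by a NAND circuit whose size is bounded by a fixed polynomial in $\lambda$. A gate with inputs $z',z''$ and output $z$ is correct exactly when

$$z'+z''+2z-z'''=2$$

for some bit $z'''$. Further equations fix the constants and require the output to be $1$. We obtain a system $Az=e$ whose solutions in $\{0,1\}^m$ are the accepted certificates, together with their auxiliary bits. After padding, $m=\lambda^{C_1}$ for an absolute constant $C_1$.

Apply Lemma 1 with $r=7\lambda^2$. Put $K=4mr$, and let $q$ be the least power of $2$ with $q\ge K\lambda^2$. We have $d_0\le\lambda^{C_2}$ for an absolute constant $C_2$. Given $d$, take $\lambda=\lfloor d^{1/C_2}\rfloor$ and regard $\mathscr L$ as a subgroup of $Z^d$ by appending zero coordinates. Since $d\ge K^2$, we have $K=o(d)$. Let $\gamma$ be given by (LWE) for this $q$, and take $c=\gamma/(3C_2)$. Then $\exp(d^c)\le2^{\lambda^{\gamma/2}}$ for large $d$.

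Let $z_i$ be the solution given by the honest certificate of record $i$. Let $P$ be uniform on the cubes $\mathscr E(z_i)+[-d^{-2},d^{-2}]^d$.

*The target.* The components $a$ and $b$ of a proposed record are integer linear forms in the bits of $z$. Extend these forms to $Z^m$, represent $s$ by an integer vector, and put

$$\ell(y)=\frac{b(\pi y)-s^ta(\pi y)}q .$$

Suppose that $\pi y$ has a decomposition (3) in which the $j$th solution contains the true record of its index $i_j$. Each sample has error at most $\lambda$, and $K\lambda/q\le1/\lambda$. Hence

$$\ell(y)\ \text{ lies within }1/\lambda\text{ of }\ \tfrac12\sum_jc_j\beta_{i_j}\pmod 1. \tag{7}$$

Let $\psi_0$ have period $1$ and equal $1-4|t|$ on $[-1/2,1/2]$. Its Fourier coefficients are nonnegative and sum to $1$. Put

$$\psi(t)=\frac{\psi_0(t+1/\lambda)+\psi_0(t-1/\lambda)}{2(1-4/\lambda)} .$$

Then $|\psi|\le1$. Moreover $\psi=1$ within $1/\lambda$ of $0$, and $\psi=-1$ within $1/\lambda$ of $1/2$. With $\rho=\lambda W$, define

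$$F(y)=1_{\mathscr L}(y)\,e^{-|y|^2/\rho}\,\psi(\ell(y)).$$

Since $\ell$ is linear, $\|F\|_*\le(1-4/\lambda)^{-1}$. For $y\in\mathscr L$ satisfying (7),

$$F(y)=e^{-|y|^2/\rho}\,(-1)^{\sum_jc_j\beta_{i_j}} . \tag{8}$$

The right side of (8) does not involve $s$.

Take $\xi$ from Lemma 2, independently of everything else, and condition it on $\|\xi\|_*\le1/\lambda$. This event has probability $1-o(1)$. Put $\kappa(y)=\prod_i(1-|y_i|/\rho)_+$ and

$$\bar f(x)=\sum_{y\in Z^d}\kappa(y)\big(F(y)+\xi(y)\big)\varphi(x-y). \tag{9}$$

Assertion (i) follows from (2).

At $y=\mathscr E(z_i)$, both $\kappa(y)$ and $e^{-|y|^2/\rho}$ lie in $[1-1/\lambda,1]$. So (8) gives $\bar f=(-1)^{\beta_i}+o(1)$ on the $i$th cube. Choose $\omega\in[-\pi,\pi]^d$ with $\omega^ty\equiv2\pi\ell(y)\pmod{2\pi}$ for all integer $y$. By (7), $\cos\omega^tx=(-1)^{\beta_i}+o(1)$ on the same cube. This proves (ii).

For (iii), consider a procedure making at most $T\le N/d$ evaluations. Let $I$ be the index of the cube containing $X$, let $Y=(-1)^{\beta_I}$, and let $G$ be $g(X)$ truncated to $[-1,1]$. We have $\bar f(X)=Y+o(1)$ and

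$$E(g(X)-Y)^2\ge E(G-Y)^2\ge1-2E(GY).$$

It therefore suffices to show that $E(GY)=o(1)$.

*Simulating the evaluations.* We describe a simulation that receives a key and $N$ samples, but not $s$. It draws the bits $\beta_i$, constructs the records and $P$, and runs the procedure within its stated limits.

By (9), an evaluation of $\bar f$ or a derivative is either zero or a known multiple of $F(y)+\xi(y)$, for a single integer point $y\in(-\rho,\rho)^d$. We may thus suppose that the procedure reads these numbers directly. At each new $y$ the simulation returns an independent $N(0,\tau^2)$ variable plus a mean, chosen as follows.

1. If $y\notin\mathscr L$ or $|y|^2>rW$, the mean is $0$.
2. Otherwise it computes (3). If every solution appearing there contains the true record of its index, the mean is the right side of (8).
3. If some solution contains a false record, the simulation obtains a collision, stops, and sets $G=0$.

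Digits of the normal variables are generated as they are read, with total error $o(1)$ in distribution. The simulation takes time polynomial in $\exp(d^c)$, which is $o(2^{\lambda^\gamma})$.

Suppose the samples are genuine. Starting from the true experiment, first remove the conditioning on $\xi$, and then replace $\xi$ by independent noise. By Lemma 2, these changes cost $o(1)$ in total variation. Next replace $F(y)$ by $0$ when $|y|^2>rW$. At such points $|F(y)|\le e^{-7\lambda}$, so this costs at most $Te^{-7\lambda}/\tau=o(1)$. By (8), the resulting experiment coincides with the simulation until a collision is found. Thus

$$\big|E(GY)-E_{\rm gen}(GY)\big|\le o(1)+\delta, \tag{10}$$

where $E_{\rm gen}$ refers to the simulation on genuine samples and $\delta$ is its probability of finding a collision.

*Collisions are rare.* Consider the following test on $2L$ samples $(a_j',b_j')$. It uses the $a_j'$ as the key, generates a secret and $N$ genuine samples of its own, and runs the simulation. It accepts if a collision $x,x'$ is found and $\sum_j(x_j-x_j')b_j'$ lies within $2L\lambda$ of $0$ modulo $q$.

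The simulation does not use the $b_j'$, so it finds a collision with probability $\delta$ whichever kind of sample the test receives. If the $2L$ samples are genuine, the secret cancels from the sum and every collision leads to acceptance. If they are uniform, the sum is uniform, because some coefficient is $\pm1$. A collision then leads to acceptance with probability at most $(4L\lambda+1)/q\le1/2$. The two acceptance probabilities differ by at least $\delta/2$, so (LWE) gives $\delta=o(1)$.

*Conclusion.* Consider next the test that draws a key, runs the simulation on its $N$ input samples, and accepts with probability $(1+GY)/2$. By (LWE),

$$E_{\rm gen}(GY)=E_{\rm unif}(GY)+o(1). \tag{11}$$

When the samples are uniform, the records, and hence $P$, are independent of the bits $\beta_i$. Each evaluation consults at most $K$ of these bits. Given everything the procedure has seen, the bits not consulted remain independent and fair. The index $I$ is among those consulted with probability at most $TK/N$. Hence

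$$|E_{\rm unif}(GY)|\le TK/N\le K/d=o(1).$$

Together with (10) and (11), this gives $E(GY)=o(1)$. □

Note that the reduction has polynomial overhead. If (LWE) is assumed only for polynomial-time tests, the same proof gives (iii) whenever $N$ and the cost are polynomial in $d$.

## 4. Applications to regression and neural networks.

For the pairs in the theorem, (1) guarantees that relaxed PPR has error at most $(2+o(1))/\sqrt n$. By (ii), its first stage already has error $o(1)$. Taking for $N$ the largest power of $2$ not exceeding $\exp(d^c)$, we see that neither this stage nor any substitute for it can be carried out efficiently.

COROLLARY 1. *Assume* (LWE). *For every procedure of cost at most $\exp(d^{c/2})$ there are pairs $(P,\bar f)$ satisfying* (i) *and* (ii) *on which its risk is at least $(1-o(1))\|\bar f\|_P^2$.*

The obstacle is purely computational. Evaluate $\bar f$ at $d^2$ random points, and fit $\cos\omega^tx$ by least squares over a grid of mesh $d^{-2}$ in $[-\pi,\pi]^d$. By (ii) and Hoeffding's inequality the risk is $o(1)$, and the cost is $\exp(O(d\log d))$. This search would take polynomial time if every problem in NP did, so some hardness assumption is unavoidable at present.

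Alternatively, one may evaluate $\bar f$ once in each cube and store the $N$ answers. By (iii), no efficient procedure saves more than a factor $d$ in evaluations over this complete tabulation.

The theorem also determines, up to a power in the exponent, the dependence on accuracy in the class of [3]. Suppose $C_{\bar f}\le1$ and $P$ lives on $[-1,1]^d$. Then $\bar f-\bar f(0)$ is a mixture of 1-Lipschitz ridge functions of variables ranging in $[-1,1]$. By Jackson's theorem it is uniformly within $\varepsilon$ of a polynomial of degree $O(1/\varepsilon)$. Truncated polynomial regression therefore attains error $O(\varepsilon)$ at cost $(d/\varepsilon)^{O(1/\varepsilon)}$. Conversely, halve the coordinates in Corollary 1 and divide the target by a constant multiple of $d$. For $d$ of order $1/\varepsilon$, error $\varepsilon$ then requires cost $\exp(\varepsilon^{-c'})$ for some $c'>0$, even with exact evaluations.

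Finally we consider targets that are themselves networks of polynomial size with one hidden layer.

COROLLARY 2. *Assume* (LWE), *fix $a\ge1$ and put $k=\lceil d^{4a+3}\rceil$. Consider targets*

$$\sum_{j=1}^kc_j\cos(\omega_j^tx+t_j),\qquad\sum_j|c_j|\le2,$$

*whose values are available on $[-d^a,d^a]^d$ with arbitrary errors of size at most $d^{-a}$. For large $d$, no procedure of cost at most $\exp(d^{c/2})$ has risk at most $1/2$ for all such targets and all $P$ on $[-1,2]^d$.*

PROOF. Let $\bar f$ be a target from the theorem. Fourier inversion gives $\bar f(x)=\|\bar f\|_*E\cos(\omega^tx+t)$, where $\omega$ has density proportional to $|\hat{\bar f}|$ and $t$ is the phase of $\hat{\bar f}(\omega)$. By (2), $E\omega_i^2\le C$.

Replace the expectation by an average of $k$ independent terms. Symmetrization and the contraction inequality for Rademacher averages [12] bound the expected uniform error on $[-d^a,d^a]^d$ by a constant times

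$$k^{-1/2}+\frac{d^a}k\,E\Big|\sum_{j=1}^k\pm\,\omega_j\Big|_1=O\big(d^{a+1}/\sqrt k\big)=o(d^{-a}),$$

where the signs are independent and fair. Some network of the stated form is therefore within $d^{-a}$ of $\bar f$ on this cube. The values of $\bar f$ are admissible answers for that network, and Corollary 1 applies. □

This may be compared with [13], where sums of Lipschitz ridge functions with separated directions are recovered in polynomial time. There the evaluation error must be below an inverse polynomial in the number of terms. Corollary 2 shows that, for general networks, an accuracy polynomial in the dimension and the total weight is not enough.

The exponent $c$ obtained here is small, and the measures $P$ are specially constructed. The theorem does not restrict algorithms for particular designs, such as Gaussian or product measures. It shows that any efficient version of (1) must make some assumption on the design.
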